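# Capacitated vertex covering: a short proof of the factor 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the capacitated vertex cover problem with soft capacities, we may buy any number of copies of each vertex. A copy of $v$ costs $w_v\ge 0$ and covers at most $k_v$ edges incident to $v$, and every edge must be covered. Guha, Hassin, Khuller and Or gave a primal–dual 2-approximation algorithm for this problem. We give a short proof of their theorem, for the same algorithm. Each edge pays its price once to the vertex that fixed the price and once to the vertex that covers it, and a single inequality shows that this is enough. The argument also gives the known factor $r$ for hypergraphs with edges of size at most $r$, where $r\ge2$.

*Keywords:* Approximation algorithm; Vertex cover; Soft capacities; Primal–dual method

## 1. Introduction

Consider a simple graph $G=(V,E)$ in which each vertex $v$ has a rational weight $w_v\ge0$ and an integer capacity $k_v\ge0$. A *capacitated cover* buys $x_v\in\mathbb N_0$ copies of each vertex $v$ and assigns every edge to one of its ends, so that $v$ receives at most $k_vx_v$ edges. Its weight is $\sum_v w_vx_v$. We assume that every edge has an end of positive capacity, since otherwise no cover exists. We write $\mathrm{OPT}$ for the least weight of a cover and $\delta(v)$ for the set of edges at $v$.

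Guha, Hassin, Khuller and Or [6] introduced the problem, motivated by the design of experiments in glycobiology. Their main result is that a primal–dual algorithm, Min_Capacitated_Cover, finds a cover of weight at most $2\,\mathrm{OPT}$. The algorithm belongs to the line of the vertex cover algorithms of Bar-Yehuda and Even [1] and Clarkson [4]. The freedom to buy many copies matters: if their number is bounded, the weighted problem is as hard to approximate as set cover [3].

The factor 2 has since been obtained in other ways. Gandhi, Khuller, Parthasarathy and Srinivasan [5] solve a linear program and apply dependent rounding. Two papers treat the more general problem of covering a prescribed number of edges: Mestre [9] by the primal–dual method, and Bar-Yehuda, Flysher, Mestre and Rawitz [2] by local ratio combined with charging schemes. (Our account of [2,5,9] rests on summaries and recollection, not on a line-by-line comparison.) Kao and Lee [8, Lemma 10] analyze a variant of the algorithm of [6] for capacitated domination. Their analysis and that of [6] are the closest earlier arguments we know.

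### 1.1. Summary of results

We prove the theorem of [6] for arbitrary weights and capacities as above, using no earlier result. We also recover the bound against the linear relaxation and the extension to hypergraphs. The results of [6] on edge demands and on trees are not considered here.

The algorithm, its edge prices, and the distinction between vertices of high and low remaining degree all come from [6]. Our contribution is the accounting. In [6], a vertex of high degree compares the number of edges it loses with the remainder of its degree modulo its capacity, and accordingly selects edges to charge a second time. In [8], its charges depend on whether it uses one copy or several. Both proofs end with a case analysis on the vertices that may charge a given edge, to verify that no edge pays too much.

We need none of these steps. Let $F_u$ be the set of edges whose prices $\alpha_e$ are fixed by $u$, and let $A_u$ be the set of edges finally assigned to $u$. We show that
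$$w_ux_u\le\alpha(F_u)+\alpha(A_u).$$
The sets $F_u$ partition $E$, and so do the sets $A_u$. The factor 2 is the number of partitions. The proof uses no dual program, recursion or rounding.

## 2. Edge prices and a simple lower bound

Give each edge a price $\alpha_e\ge0$, and write $\alpha(S)=\sum_{e\in S}\alpha_e$. Call the prices *feasible* if
$$\alpha(S)\le w_v\qquad\text{for all } v\in V \text{ and all } S\subseteq\delta(v)\text{ with }|S|\le k_v .$$
This is the familiar view of a solution as a union of stars, used for facility location in [7].

**Lemma 2.1.** *Feasible prices satisfy $\alpha(E)\le\mathrm{OPT}$.*

**Proof.** In an optimal cover, each copy of $v$ covers at most $k_v$ edges of $\delta(v)$, whose total price is at most $w_v$. Sum over all copies. $\square$

**Remark.** The same bound holds for the linear relaxation in [6], which minimizes $\sum_vw_vz_v$ over nonnegative $y,z$ subject to
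$$\sum_{v\in e}y_{ev}\ge1,\qquad \sum_{e\in\delta(v)}y_{ev}\le k_vz_v,\qquad y_{ev}\le z_v .$$
Indeed, the last two constraints show that $\sum_{e\in\delta(v)}\alpha_ey_{ev}$ is at most $z_v$ times the sum of the $k_v$ largest prices at $v$, hence at most $w_vz_v$. Summing over $v$ and using the first constraint gives $\alpha(E)\le\sum_vw_vz_v$. Thus the guarantees below also hold with the fractional optimum in place of $\mathrm{OPT}$.

## 3. Primal–dual algorithm

### Description of the algorithm

Every edge starts *active*, with price 0. The prices of the active edges rise together. When an edge is *frozen*, it ceases to be active and keeps its price.

At any moment, list the edges at $v$ with the active ones first, followed by the frozen ones from the most recently frozen to the earliest. Break ties arbitrarily. Let $T_v$ consist of the first $k_v$ edges of the list, or the whole list if it is shorter. Prices do not increase along the list, so $T_v$ is a most expensive set of at most $k_v$ edges at $v$.

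> **while** some edge is active
>
> 1. Raise all active prices at the same rate until some vertex $u$ with $k_u>0$ and an active edge has $\alpha(T_u)=w_u$. The raise may be zero.
> 2. *Open* $u$. Let $F_u$ be the set of active edges at $u$, and keep $T_u$ fixed from now on.
> 3. Assign the edges of $F_u\cup T_u$ to $u$, overriding earlier assignments.
> 4. Freeze the edges of $F_u$.
>
> **return** $x_u=\lceil |A_u|/k_u\rceil$ for each open vertex $u$, where $A_u$ is the set of edges now assigned to $u$, and $x_v=0$ for all other vertices.

*Fig. 1. The algorithm of [6], stated in terms of prices.*

Step 1 always stops, since an active edge has an end of positive capacity. It also preserves $\alpha(T_v)\le w_v$ for all $v$, so the prices remain feasible. An open vertex has no active edges, so no vertex is opened twice and there are at most $|V|$ rounds.

**Theorem 3.1** (Guha, Hassin, Khuller and Or [6]). *The algorithm returns a capacitated cover of weight at most $2\,\mathrm{OPT}$.*

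**Proof.** Every edge is frozen exactly once and ends up assigned to exactly one of its ends. So the output is a cover, and each of the families $(F_u)$ and $(A_u)$, indexed by the open vertices, partitions $E$. By Lemma 3.2 below and Lemma 2.1,
$$\sum_uw_ux_u\le\sum_u\alpha(F_u)+\sum_u\alpha(A_u)=2\alpha(E)\le2\,\mathrm{OPT}.\qquad\square$$

**Lemma 3.2.** *Every open vertex $u$ satisfies $w_ux_u\le\alpha(F_u)+\alpha(A_u)$.*

**Proof.** We have $w_u=\alpha(T_u)$ and $A_u\subseteq F_u\cup T_u$.

If $|F_u|>k_u$, then $T_u\subseteq F_u$. Hence $A_u\subseteq F_u$, and every edge of $F_u$ has price $w_u/k_u$. Therefore
$$w_ux_u\le w_u+|A_u|\,\frac{w_u}{k_u}=\alpha(T_u)+\alpha(A_u)\le\alpha(F_u)+\alpha(A_u).$$

If $|F_u|\le k_u$, then $F_u\subseteq T_u$. Hence $A_u\subseteq T_u$ and $x_u\le1$. An edge of $T_u\setminus F_u$ stays with $u$, because its other end was opened earlier. Therefore
$$w_ux_u\le\alpha(T_u)\le\alpha(F_u)+\alpha(A_u).\qquad\square$$

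This completes the proof of the approximation guarantee.

### 3.1. Implementation and agreement with Min_Capacitated_Cover

Let $d'_v$ be the number of active edges at $v$, and put $w'_v=w_v-\alpha(T_v)$. In Step 1, $w'_v$ decreases at rate $\min(k_v,d'_v)$. So the vertex $u$ minimizes the ratio
$$w'_v/\min(k_v,d'_v)$$
among the vertices with a positive denominator, and the raise equals this minimum. Each round multiplies a common denominator of the prices and weights by an integer of size at most $|E|$. The algorithm therefore runs in polynomial time.

These are the selection rule and the weight update of Min_Capacitated_Cover [6, Fig. 1], whose unassigned edges are our active edges. When $d'_u>k_u$, that algorithm assigns $F_u$ to $u$. Otherwise it assigns the set $D_u$ of edges at $u$ that were active at the first moment when at most $k_u$ of them were. Until $u$ is opened, its edges freeze one at a time, so $D_u=T_u$. In both cases the assigned set is $F_u\cup T_u$, and the final values $x_u$ are computed by the same formula. Thus Theorem 3.1 applies to Min_Capacitated_Cover itself, with any tie-breaking.

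### 3.2. $r$-hypergraphs

Now let every edge be a set of at most $r$ vertices, where $r\ge2$, and allow repeated edges. An edge must be assigned to one of its vertices, and we again assume that one of them has positive capacity. Fig. 1 and Section 2 apply unchanged.

**Theorem 3.3** ([6]). *On such a hypergraph, the algorithm of Fig. 1 returns a capacitated cover of weight at most $r\,\mathrm{OPT}$.*

**Proof.** An edge of $T_u\setminus F_u$ may now be taken from $u$ by a later vertex, so put $A_u^+=A_u\cup(T_u\setminus F_u)$. The proof of Lemma 3.2 gives
$$w_ux_u\le\alpha(F_u)+\alpha(A_u^+).$$
Consider an edge $e\in F_u$. If $e$ is never reassigned, then $A_u^+$ is the only one of the sets $A_v^+$ that contains it. If it is reassigned, then $e\notin A_u^+$. Either way, $e$ lies in at most $r-1$ of these sets. Summing over the open vertices bounds the weight by $\alpha(E)+(r-1)\alpha(E)\le r\,\mathrm{OPT}$. $\square$
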